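\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Pf}{Pf}

\title{Universality and its breakdown for zeros of random real polynomials\\ with a positive proportion of fixed coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Take a monic polynomial of degree $n$ whose other coefficients are i.i.d., with a law that has zero mean and unit variance and is unbounded above. Reveal each of them, except the constant term, independently with probability $\rho<1$, and regard the revealed coefficients as fixed. Fix $j\ge0$ and let $n\equiv j\pmod 2$ grow. If all moments are finite, we prove that for typical revealed data the conditional probability of exactly $j$ real zeros is $n^{-b+o(1)}$, where $b$ depends only on $\rho$. The exponent takes the known value $3/4$ only at $\rho=0$. It is $3/4+4\rho/\pi^2+O(\rho^{3/2})$ as $\rho\to0$, and it is asymptotic to $1/(\pi(1-\rho))$ as $\rho\to1$.

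If instead the law has an upper power tail of index $p$ and finite moments of all orders below $p$, the exponent is $\min\{b,p\}$. Thus finite variance implies universality up to a critical density of fixed coefficients, and not beyond it. We also treat laws that are bounded above, provided $j$ is at least a finite threshold depending on the fixed data. This gives an application to algebraic integers.
\end{abstract}

\section{Introduction}

Let $a_0,a_1,\dots$ be i.i.d.\ real random variables with zero mean and unit variance, and let $N_n$ be the number of real zeros, counted with multiplicity, of
\[
f_n(x):=x^n+\sum_{i=0}^{n-1}a_ix^i.
\]
Fix $j\ge0$ and let $n\to\infty$ with $n\equiv j\pmod2$. Assuming that all moments are finite, King and Swaminathan~\cite{KS} proved that $\P(N_n=j)=n^{-3/4+o(1)}$, extending the work of Dembo, Poonen, Shao, and Zeitouni~\cite{DPSZ} on fully random polynomials. They also showed that, under a niceness condition, the exponent is unchanged when boundedly many leading coefficients are fixed. This raises two questions:
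\begin{enumerate}
\item How many coefficients can be fixed at typical values before the exponent changes, and what replaces $3/4$ when it does?
\item Is the new exponent still independent of the law of the coefficients?
\end{enumerate}

We answer both. Fix $\rho\in[0,1)$, and reveal each of $a_1,\dots,a_{n-1}$ independently with probability $\rho$. Let $c$ denote the revealed positions and values, and set
\[
P_{n,j}:=\P(N_n=j\mid c),\qquad t:=\frac{\rho}{1-\rho},\qquad p:=\sup\{q:\E|a_0|^q<\infty\}\in[2,\infty].
\]
We say that $P_{n,j}=n^{-\beta+o(1)}$ \emph{in probability} if $\log P_{n,j}/\log n\to-\beta$ in probability over $c$. Let $X,X'$ be independent centered stationary Gaussian processes with covariance $\sech(r-r')$, and define
\begin{equation}\label{eq-b}
b(t):=-\lim_{\ell\to\infty}\frac2\ell\log\P\big(X+\sqrt t\,X'\ge0\text{ on }[0,\ell]\;\big|\;X'\big).
\end{equation}
We impose the following condition, which holds automatically if all moments are finite or if $b(t)\le 2$:
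\begin{equation}\tag{M}
\text{either }\ p\ge b(t),\qquad\text{or }\ \P(a_0>x)=x^{-p+o(1)}\text{ as }x\to\infty.
\end{equation}

\begin{theorem}\label{thm-monic}
Suppose that the law of $a_0$ is unbounded above and satisfies {\rm(M)}. Then for every fixed $j\ge0$, as $n\to\infty$ with $n\equiv j\pmod 2$,
\[
P_{n,j}=n^{-\min\{b(t),\,p\}+o(1)}\quad\text{in probability.}
\]
\end{theorem}

We have no closed formula for $b(t)$, but we determine its behavior at both ends of its range.

\begin{theorem}\label{thm-b}
For every $t\ge0$, the limit~\eqref{eq-b} exists almost surely and is a finite constant. The function $b$ is continuous and strictly increasing, and
\[
\frac34+\frac{t-\log(1+t)}\pi\le b(t)\le\left(\sqrt{\frac34}+\sqrt{\frac t\pi}\right)^2 .
\]
In particular, $b(t)\sim t/\pi$ as $t\to\infty$. As $t\to0$, we have $b(t)=\frac34+\frac4{\pi^2}t+O(t^{3/2})$.
\end{theorem}

So fixing any positive proportion of the coefficients changes the exponent. For $\rho>0$, the average of $P_{n,j}$ over $c$ is therefore dominated by rare data. Defining $\rho_c$ by $b(\rho_c/(1-\rho_c))=2$, the two theorems also answer the second question.

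\begin{corollary}\label{cor-crit}
We have $0.48<\rho_c<0.86$. If $\rho\le\rho_c$, every law of zero mean and unit variance that is unbounded above gives the same exponent. If $\rho>\rho_c$, there are two such laws that give different exponents.
\end{corollary}

To prove Theorem~\ref{thm-monic}, we cut the polynomial into blocks of geometrically increasing length. In each block the fixed coefficients form a random barrier, and the free ones must stay above it. Alternatively, one coefficient of size about $\sqrt n$ near each end can dominate all the barriers at once, which has probability $n^{-p+o(1)}$. We show that no mixture of these two strategies does better. The constants $1/\pi$ and $4/\pi^2$ in Theorem~\ref{thm-b} come from the mean squared distance to the cone of positive functions and from the centroid of that cone.

\subsection{Generalization of Theorem~\ref{thm-monic} to other positions, values, and laws}

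We index the coefficients from both ends of the polynomial, writing
\[
f_n(x)=\sum_{0\le i\le n/2}y_{1,i}\,x^i+\sum_{0\le i<n/2}y_{2,i}\,x^{n-i}.
\]
If the degree drops, we include the zeros at infinity in $N_n$. Say that a subset of $\Z_{\ge0}$ has \emph{density} $\rho$ if it has relative natural density $\rho$ in both the even and the odd integers. Fix $0\le\tau\le\rho<1$, and for each end $e\in\{1,2\}$ fix sets $T_e\subset S_e$ of densities $\tau$ and $\rho$. The coefficients are independent and of three kinds.
\begin{itemize}
\item For $i\notin S_e$, the coefficient $y_{e,i}$ is \emph{free} and has the law of $a_0$.
\item For $i\in T_e$, it is fixed at a value sampled from a second law with zero mean and unit variance.
\item For $i\in S_e\smallsetminus T_e$, it is fixed at a deterministic value. We require that $\sum_{i\in S_e\smallsetminus T_e,\,i\le k}(\pm1)^iy_{e,i}=o(\sqrt k)$ for both signs.
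\end{itemize}
The third kind allows finitely many arbitrary values, such as a leading coefficient $1$, and it allows a positive proportion of zeros. From now on, $c$ denotes all the fixed values, $P_{n,j}:=\P(N_n=j\mid c)$, and
\[
t:=\frac{\tau}{1-\rho}.
\]

As observed in~\cite{KS}, fixed values can force real zeros to exist. We use the following variant of the niceness condition introduced there.

\begin{definition}
A \emph{completion} of an end is a power series $g(x)=\sum_iy_ix^i$, obtained by giving the free coefficients of that end values in the support of $a_0$, for which the limits
\[
A_\pm:=\lim_{k\to\infty}\frac1k\sum_{i\le k}(\pm1)^iy_i
\]
exist and satisfy $A_+>0$ and $A_-\ne0$. The data $c$ are \emph{nice} if each end has a completion that is positive on $(-1,1)$.
\end{definition}

\begin{theorem}\label{thm-gen}
Let $a_0$ have zero mean and unit variance and satisfy {\rm(M)}, and put $\beta:=\min\{b(t),p\}$.
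\begin{enumerate}
\item[\rm(a)] If $k_n\to\infty$ and $k_n=o(\log n)$, then $\P(N_n\le k_n\mid c)=n^{-\beta+o(1)}$ in probability.
\item[\rm(b)] There is an almost surely finite $j_0(c)$, equal to $0$ for nice data, with the following property. For every fixed $j$, as $n\to\infty$ with $n\equiv j\pmod2$, we have $P_{n,j}=n^{-\beta+o(1)}$ in probability on the event $\{j_0(c)\le j\}$.
\end{enumerate}
\end{theorem}

The next result shows that niceness is often automatic. For bounded laws, it shows that niceness is the right condition for the absence of real zeros.

\begin{theorem}\label{thm-nice}
{\rm(a)} If the law of $a_0$ is unbounded above, and each of $y_{1,0},y_{2,0}$ is free or positive, then almost surely the data are nice.

{\rm(b)} Suppose that $a_0$ is bounded and $\tau>0$. Then almost surely, either $P_{n,0}=0$ for all large even $n$, or the data of one of $f_n$ and $-f_n$ are nice. On the latter event, $P_{n,0}=n^{-b(t)+o(1)}$ in probability as $n\to\infty$ through even integers.
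\end{theorem}

Theorem~\ref{thm-monic} follows from Theorems~\ref{thm-gen}(b) and~\ref{thm-nice}(a) by conditioning on the revealed positions, which almost surely have density $\rho$ at each end.

\subsection{Application to counting algebraic integers}

Fix an odd integer $k\ge3$, and choose $c_i\in[-1,1]$ for each positive multiple $i\le n$ of $k$. Consider the algebraic integers whose minimal polynomials $x^n+\sum_ip_ix^{n-i}$ satisfy $|p_i|\le H^i$ for all $i$, and $|p_i/H^i-c_i|<\eta$ whenever $k\mid i$. Let $D_{n,j}(c)$ be the proportion of these that have exactly $j$ real conjugates, in the limit $H\to\infty$ followed by $\eta\to0$.

\begin{corollary}
Let $\epsilon>0$ and $\beta=b(1/(k-1))$, so that $\beta>3/4$. For every sufficiently large $j$, and then for all sufficiently large $n\equiv j\pmod 2$, we have $n^{-\beta-\epsilon}\le D_{n,j}(c)\le n^{-\beta+\epsilon}$ for all $c$ outside a set of relative measure $\epsilon$.
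\end{corollary}

Indeed, the vectors $(p_i/H^i)_i$ equidistribute, and reducible polynomials have density zero. By Lebesgue's differentiation theorem, $D_{n,j}(c)$ equals $P_{n,j}$ for the uniform law, for almost every $c$. Now multiply the polynomial by $\sqrt3$ and apply Theorem~\ref{thm-gen}(b) to each residue class of $n$ modulo $k$.

\subsection{Summary of related earlier work}

The existence of a universal exponent for fully random polynomials was proved in~\cite{DPSZ}. Its value $3/4$ was found by Poplavskyi and Schehr~\cite{PSc} and by FitzGerald, Tribe, and Zaboronski~\cite{FTZ}. Dembo and Mukherjee~\cite{DM} treated Gaussian coefficients with regularly varying variances. Ghosal and Mukherjee~\cite{GM}, addressing a conjecture of Poonen and Stoll~\cite{PSt}, showed that finite variance suffices for universality when $j=0$ and nothing is fixed. Corollary~\ref{cor-crit} shows how far this survives the fixing of coefficients.

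The results of~\cite{KS} allow boundedly many fixed coefficients, or a run of at most $n^{o(1)}$ vanishing ones, and there the exponent remains $3/4$. Do, Nguyen, and O'Rourke~\cite{DNO} study the typical fluctuations of $N_n$ for coefficients with nonzero means.

The closest precedent for~\eqref{eq-b} is the work of Mallein and Mi{\l}o\'s~\cite{MM}. They showed that a frozen random barrier strictly increases the persistence exponent of Brownian motion, and of random walks with exponential moments. We follow them in combining a correlation inequality with the subadditive ergodic theorem. Geometric blocks appear in~\cite{DPSZ} and~\cite{GM}, and the idea of creating zeros by reversing a drift at widely separated scales comes from~\cite[\S8]{DPSZ}. Our explicit constants rest on identities of Matsumoto and Shirai~\cite{MS}, together with the standard description of projections onto polyhedral cones (see, e.g.,~\cite{ALMT}).

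\subsection{Organization}

We prove Theorem~\ref{thm-b} in \S\ref{sec-gauss}. We prove Theorem~\ref{thm-gen} in \S\ref{sec-gen}, first the lower bound and then the upper bound. Theorem~\ref{thm-nice} is proved in \S\ref{sec-nice}.

\section{Proof of Theorem~\ref{thm-b} --- the Gaussian exponent}\label{sec-gauss}

We use two standard facts about a continuous centered Gaussian process $Z$. First, if its covariance is nonnegative, Slepian's lemma gives, for every function $y$,
\begin{equation}\label{eq-slepian}
\P(Z\ge y\text{ on }I\cup I')\ge\P(Z\ge y\text{ on }I)\,\P(Z\ge y\text{ on }I').
\end{equation}
Second, if $h$ has Cameron--Martin norm $\|h\|$ and $\P(Z\in A)>0$, then
\begin{equation}\label{eq-shift}
\Big|\sqrt{-2\log\P(Z+h\in A)}-\sqrt{-2\log\P(Z\in A)}\Big|\le\|h\|.
\end{equation}
To see this, optimize over $q>1$ in H\"older's bound $\P(Z+h\in A)\le\P(Z\in A)^{1-1/q}e^{(q-1)\|h\|^2/2}$.

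The process $X(r)$ has the law of $F(\tanh r)/\cosh r$, where $F$ is the power series with i.i.d.\ standard normal coefficients. The following facts are known. In them, $r_1<\dots<r_d$ and $\sigma_i:=\sgn X(r_i)$.
\begin{enumerate}
\item[(F1)] Given $X(r_1)=\dots=X(r_d)=0$, the process $X$ has the law of $X(r)\prod_i\tanh(r-r_i)$ \cite[Lemma~4.2]{MS}.
\item[(F2)] For even $d$, we have $\E(\sigma_1\cdots\sigma_d)=\Pf\big(\E\sigma_i\sigma_l\big)_{i<l}$ \cite[Theorem~2.6]{MS}.
\item[(F3)] The covariance matrix $\Sigma$ of $(X(r_i))_i$ satisfies $\Sigma^{-1}=\Delta\Sigma\Delta$, where $\Delta$ is diagonal with entries $\prod_{l\ne i}\coth(r_i-r_l)$. This is the classical formula for the inverse of a Cauchy matrix. The entries of $\Delta$ alternate in sign.
\item[(F4)] $\P(X>0\text{ on }[0,\ell])=e^{-3\ell/8+O(1)}$ \cite[\S\S1 and 3.1]{FTZ}. Thus $b(0)=3/4$.
\end{enumerate}

\subsection{The cone of positive functions}

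Fix $\ell\geq 1$ and a set $R=\{0=r_1<\dots<r_d=\ell\}$. Write $X_i:=X(r_i)=\langle Z,v_i\rangle$, where $Z$ is standard Gaussian in $\R^d$ and the $v_i$ are linearly independent unit vectors. Set
\[
\K:=\{z:\langle z,v_i\rangle\ge0\text{ for all }i\},\qquad\delta_R:=\E\dist(Z,\K)^2,\qquad z_R:=\E(Z\mid Z\in\K).
\]
We write $\lim_R$ for a limit along an increasing sequence of sets $R$ whose union is dense in $[0,\ell]$.

\begin{lemma}\label{lem-dist}
We have $\lim_R\delta_R=\frac12+\frac\ell\pi$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the nearest-point projection onto the cone spanned by the $v_i$, so that $\dist(-Z,\K)=|\Pi Z|$. Let $\mathbf J$ be the set of $i$ for which $v_i$ has a positive coefficient in $\Pi Z$. Gaussian integration by parts gives
\[
\delta_R=\E\langle\Pi Z,Z\rangle=\E\operatorname{div}\Pi(Z)=\E|\mathbf J|.
\]
We have $\mathbf J=J$ exactly when $\Sigma_J^{-1}X_J$ has positive entries and $X_i-\E(X_i\mid X_J)\le0$ for all $i\notin J$. These two conditions are independent. Put $\epsilon^J_i:=(-1)^{|J\cap[1,i]|}$. By (F3), (F1), and the symmetry $X\mapsto-X$,
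\[
\P(\mathbf J=J)=\P(\sigma=\epsilon^J\text{ on }J)\,\P(\sigma=\epsilon^J\text{ off }J).
\]
Let $m_D:=\E\prod_{i\in D}\sigma_i$, which vanishes when $|D|$ is odd. Expanding the indicators $(1+\epsilon_i^J\sigma_i)/2$ gives
\[
\E x^{|\mathbf J|}=2^{-d}\sum_D\sum_Jm_{D\cap J}\,m_{D\smallsetminus J}\prod_{i\in J}(x\chi_i),\qquad\text{where }\chi_i:=(-1)^{|D\cap[i,d]|}.
\]
Fix $D$ of even size. The sum over $J\smallsetminus D$ contributes the factor $\prod_{i\notin D}(1+x\chi_i)$. For $A=J\cap D$ of even size, $\prod_{i\in A}\chi_i=(-1)^{s(A)}$, where $s(A)$ is the sum of the ranks within $D$ of the elements of $A$. Now use (F2) and the expansion
\[
\Pf(M+M')=\sum_{|A|\text{ even}}(-1)^{s(A)-|A|/2}\Pf(M_A)\Pf(M'_{A^c})
\]
from \cite[Lemma~4.2]{St}, with $M=-x^2M'$. The sum over $A$ equals $(1-x^2)^{|D|/2}m_D$, so
\[
\E x^{|\mathbf J|}=2^{-d}\sum_{|D|\text{ even}}m_D(1-x^2)^{|D|/2}\prod_{i\notin D}(1+x\chi_i).
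\]
Every term vanishes to second order at $x=1$, unless $D=\varnothing$ or $D=\{i,i+1\}$. Differentiating there,
\[
\delta_R=\frac d2-\frac12\sum_{i<d}\E\sigma_i\sigma_{i+1}=\frac12+\frac1\pi\sum_{i<d}\arccos\sech(r_{i+1}-r_i)\longrightarrow\frac12+\frac\ell\pi.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem-centroid}
We have $\lim_R|z_R|^2=4\ell/\pi^2+O(1)$ as $\ell\to\infty$.
\end{lemma}

\begin{proof}
Let $q_i:=\P(X_1,\dots,X_i<0<X_{i+1},\dots,X_d)$, so that $q_0=q_d=\P(Z\in\K)$. Gaussian integration by parts and (F1) give $z_R=\sum_i\mu_iv_i$, where
\[
\mu_i=\frac{\P(X_l>0\text{ for all }l\ne i\mid X_i=0)}{\sqrt{2\pi}\,q_0}=\frac{q_{i-1}+q_i}{\sqrt{2\pi}\,q_0}.
\]
Put $\phi(r):=\E(X(r)\mid X>0\text{ on }[0,\ell])$. The zeros of $X$ are almost surely simple. Hence $\sum_{0<i<d}q_i\delta_{r_i}$ converges to the distribution of the zero of $X$, restricted to the event that $X$ has exactly one zero in $[0,\ell]$ and that this zero is an upcrossing. By the Kac--Rice formula and (F1), the limit has density $(2\pi)^{-1/2}\,\E(X(r);X>0\text{ on }[0,\ell])$. Therefore
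\[
\sum_i\mu_i\delta_{r_i}\longrightarrow\mu:=\frac{\delta_0+\delta_\ell}{\sqrt{2\pi}}+\frac{\phi(r)}\pi\,dr.
\]
It follows that $\phi(r)=\int\sech(r-r')\,\mu(dr')$ and $\lim_R|z_R|^2=\int\phi\,d\mu$. Writing $\omega:=\pi^{-1}\sech$, the first identity reads
\begin{equation}\label{eq-wh}
\phi(r)-\int_0^\ell\omega(r-r')\phi(r')\,dr'=\sqrt{\pi/2}\,\big(\omega(r)+\omega(\ell-r)\big).
\end{equation}

The function $\omega$ is a symmetric probability density with standard deviation $\pi/2$. Consider the random walk from $0$ with this step density. Let $w$ be the density of its expected number of visits to $(0,\infty)$ before it first becomes negative, so that
\[
w(r)=\omega(r)+\int_0^\infty\omega(r-r')w(r')\,dr'\qquad(r>0).
\]
By time reversal, $w$ is the renewal density of the ascending ladder heights~\cite[XII.2]{Fe}. Their mean is the standard deviation of a step divided by $\sqrt2$~\cite[XVIII.5]{Fe}. Their density is $\omega(r)+\int_0^\infty w(r')\omega(r+r')\,dr'=O(e^{-r})$. The renewal theorem with exponential error term~\cite[VII.2]{As} now gives $w(r)=w_\infty+O(e^{-\eta r})$ for some $\eta>0$, with $w_\infty=2\sqrt2/\pi$.

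Direct substitution shows that $\sqrt{\pi/2}\,\big(w(r)+w(\ell-r)-w_\infty\big)$ solves~\eqref{eq-wh} up to an error $O(e^{-\eta\ell})$. The inverse of the operator on the left of~\eqref{eq-wh} has supremum norm $O(\ell^2)$, since this bounds the expected exit time of the walk from $[0,\ell]$. Hence
\[
\phi(r)=\frac2{\sqrt\pi}+O\big(e^{-\eta r}+e^{-\eta(\ell-r)}+\ell^2e^{-\eta\ell}\big),
\]
and $\int\phi\,d\mu=4\ell/\pi^2+O(1)$.
\end{proof}

\subsection{Existence and upper bound}

Let $u(y):=-\log\P(Z+y\in\K)$ and $U_R(t):=\E u(\sqrt tZ')$, where $Z'$ is an independent copy of $Z$. Since $\K+\K\subset\K$, \eqref{eq-shift} gives $\sqrt{2u(y+y')}\le\sqrt{2u(y)}+\dist(y',\K)$. By Minkowski's inequality, for $t\le t'$,
\begin{equation}\label{eq-lip}
\sqrt{2U_R(t')}\le\sqrt{2U_R(t)}+(\sqrt{t'}-\sqrt t)\sqrt{\delta_R}.
\end{equation}
For an interval $I$, put $u_I:=-\log\P(X+\sqrt tX'\ge0\text{ on }I\mid X')$. Monotone convergence gives $\E u_{[0,\ell]}=\lim_RU_R(t)$, which is finite by~\eqref{eq-lip} and Lemma~\ref{lem-dist}.

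The family $(u_I)$ is stationary and increasing in $I$, and it is subadditive by~\eqref{eq-slepian}. As $X'$ is ergodic, Kingman's theorem shows that the limit~\eqref{eq-b} exists almost surely and in $L^1$, and that
\[
b(t)=\lim_{\ell\to\infty}\lim_R\frac{2U_R(t)}\ell.
\]
Passing to the limit in~\eqref{eq-lip}, we get $\sqrt{b(t')}\le\sqrt{b(t)}+(\sqrt{t'}-\sqrt t)/\sqrt\pi$. With (F4), this is the upper bound in Theorem~\ref{thm-b}. It also gives continuity, once we know that $b$ increases.

\subsection{Lower bound and the expansion at zero}

Let $V$ have the law of $Z+y$ conditioned to lie in $\K$. Then $\nabla u(y)=y-\E V$ and $\nabla^2u(y)=I-\operatorname{Cov}V$. Since $u$ is convex by Pr\'ekopa's theorem, we have $0\le\nabla^2u\le I$. This justifies the differentiations and integrations by parts below.

Because $\K$ is a cone, $\P(\sqrt sZ+y\in\K)=e^{-u(y/\sqrt s)}$. The left side solves the heat equation. Evaluating that equation at $s=1$ gives
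\[
|\nabla u|^2=\Delta u+\langle y,\nabla u\rangle .
\]
Now take $y=\sqrt tZ'$, so that $\E\langle y,\nabla u\rangle=t\,\E\Delta u$ and $2U_R'(t)=\E\Delta u$. Writing $G(t):=\E|\nabla u(\sqrt tZ')|^2$, we obtain
\begin{equation}\label{eq-deriv}
2U_R'(t)=\E\Delta u=\frac{G(t)}{1+t}.
\end{equation}
Since $\E V\in\K$, we have $|\nabla u(y)|\ge\dist(y,\K)$, and so $G(t)\ge t\delta_R$. By Lemma~\ref{lem-dist},
\[
b(t')-b(t)\ge\frac1\pi\int_t^{t'}\frac s{1+s}\,ds\qquad(t\le t').
\]
This proves strict monotonicity and the lower bound.

Finally, $0\le\nabla^2u\le I$ implies $|\nabla u(y)-\nabla u(0)|^2\le\langle\nabla u(y)-\nabla u(0),y\rangle$. For $y=\sqrt tZ'$, the right side has expectation $t\,\E\Delta u\le tG(t)$. As $\nabla u(0)=-z_R$, it follows that
\[
\big|\sqrt{G(t)}-|z_R|\big|\le\sqrt{tG(t)}.
\]
Thus $G(t)=|z_R|^2(1+O(\sqrt t))$ for $t\le1/4$, with an absolute implied constant. Integrating~\eqref{eq-deriv} and applying Lemma~\ref{lem-centroid} gives $b(t)=\frac34+\frac4{\pi^2}t+O(t^{3/2})$. This proves Theorem~\ref{thm-b}.

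\section{Proof of Theorem~\ref{thm-gen} --- general coefficients}\label{sec-gen}

Write $b=b(t)$. It suffices to prove the lower bound in part (b) and the upper bound in part (a), since each implies the corresponding bound in the other part.

\subsection{Notation and setup}\label{sec-setup}

Multiply all coefficients by $(1-\rho)^{-1/2}$. When working at one end, we drop the index $e$ and write $y_i=a_i+c_i$, where the free part $a_i$ vanishes on $S$ and the fixed part $c_i$ vanishes off $S$. For any sequence $(z_i)$, put
\[
\|z\|_{m,m'}:=\max_\pm\max_{m\le k<m'}\Big|\sum_{i=m}^k(\pm1)^iz_i\Big|.
\]
Summation by parts gives
\begin{equation}\label{eq-abel}
\Big|\sum_{m\le i<m'}z_ix^i\Big|\le\|z\|_{m,m'}\,|x|^m\qquad(-1\le x\le1).
\end{equation}
The law of the iterated logarithm, applied in each parity class, gives
\begin{equation}\label{eq-lil}
\|c\|_{0,m}=O(\sqrt{m\log\log m})\quad\text{almost surely.}
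\end{equation}

Let $\Lambda$ be a large power of $2$, and write $o_\Lambda(1)$ for a quantity that tends to $0$ as $\Lambda\to\infty$. For fixed $\Lambda$, the variables $m^{-1}\|c\|_{m,\Lambda m}^2$ are uniformly integrable. So are the variables $m^{-q/2}\|a\|_{m,\Lambda m}^q$, whenever $q\ge2$ and the free law has a finite $q$-th moment. Both facts follow by truncating the coefficients and applying the inequalities of Doob and Marcinkiewicz--Zygmund.

For a standard Brownian motion $B$, set
\[
Y(s):=\int_0^\infty e^{-sv}\,dB(v),\qquad Y_\Lambda(s):=\int_1^\Lambda e^{-sv}\,dB(v).
\]
Define $Y'$ and $Y'_\Lambda$ likewise from an independent Brownian motion $B'$. By Donsker's theorem, the rescaled signed partial sums of $a$ and $c$ converge to $B$ and $\sqrt tB'$. The two signs give independent copies, because the densities agree in the two parity classes. Hence, as $m\to\infty$,
\begin{equation}\label{eq-donsker}
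m^{-1/2}\sum_{m\le i<\Lambda m}y_i\,(\pm e^{-s/m})^i\ \Longrightarrow\ Y_\Lambda(s)+\sqrt t\,Y'_\Lambda(s).
\end{equation}
By summation by parts, this convergence holds in the norm $\sup_{s\ge0}e^s|\cdot|$.

We apply~\eqref{eq-donsker} to probabilities conditioned on $c$. To do so, we use Skorokhod's theorem to make the rescaled partial sums of $c$ on $[m,2\Lambda m)$ converge almost surely, and then apply the portmanteau theorem to the free part.

Under the substitution $s=e^{-2r}$, the process $\sqrt{2s}\,Y(s)$ has the law of $X(r)$. Theorem~\ref{thm-b} therefore shows that, as $s_2/s_1\to\infty$,
\begin{equation}\label{eq-window}
\P\big(Y+\sqrt tY'\ge0\text{ on }[s_1,s_2]\;\big|\;B'\big)=(s_2/s_1)^{-b/4+o(1)}\quad\text{in probability.}
\end{equation}
Lastly, integration by parts on $[0,1]$ and on $[\Lambda,\infty)$ gives
\begin{equation}\label{eq-trunc}
|Y(s)-Y_\Lambda(s)|\le\zeta\,\big(1+\sqrt\Lambda\,e^{-\Lambda s}\big)\qquad(s\ge1/\Lambda),
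\end{equation}
where $\zeta:=\sup_{[0,1]}|B|+2\sup_{v\ge0}|B(\Lambda+v)-B(\Lambda)|/(\sqrt\Lambda+v/\sqrt\Lambda)$. The variable $\zeta$ is independent of $Y_\Lambda$. Its law does not depend on $\Lambda$, and it has a Gaussian tail.

\subsection{Lower bound}

We use a bounded number of coefficients at each end to produce the required zeros. The remaining coefficients are used to prevent any others.

\subsubsection{Producing the zeros}

Choose $\alpha'<0<\alpha$ in the support of the free law. \emph{Rule I} sets every free coefficient of even index equal to $\alpha$, and chooses those of odd index from $\{\alpha,\alpha'\}$ so that their running sum stays within $\alpha-\alpha'$ of zero. \emph{Rule II} exchanges the two parities. Both rules give completions with $A_+>0$. Rule I gives $A_->0$, and Rule II gives $A_-<0$.

By Abel summation, any completion satisfies $(1-x)g(\pm x)\to A_\pm$ as $x\to1$. It therefore has a finite number $j$ of zeros in $(-1,1)$, and $\sgn A_-=(-1)^j$. Call a completion \emph{stable} if its zeros in $(-1,1)\smallsetminus\{0\}$ are simple and all coefficients before its first nonzero one are fixed.

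\begin{lemma}\label{lem-complete}
Almost surely, for each end $e$ there is an even integer $j_e\ge0$ such that, for every $j\ge j_e$, that end has a stable completion with exactly $j$ zeros in $(-1,1)$. For nice data one can take $j_1=j_2=0$.
\end{lemma}

\begin{proof}
We first find one stable completion with $A_->0$. For nice data, take the positive one.

Otherwise, let $g$ be given by Rule I, put $D:=\alpha-\alpha'$, and choose $x_0<1$ such that $g(x)>D$ for $x_0\le|x|<1$. Switch the value of a free coefficient of large index $L$, which adds $\pm Dx^L$ to $g$. A multiple zero $x\ne0$ of the new series would satisfy
\[
|x|<x_0,\qquad|g(x)|=D|x|^L,\qquad xg'(x)/g(x)=L.
\]
The last equation puts $x$ at distance $\asymp1/L$ from a nonzero zero of $g$. Then $|g(x)|\ge L^{-O(1)}$, which contradicts the first two conditions when $L$ is large. The new completion is thus stable, since its free coefficients are all nonzero.

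It remains to add exactly one zero to a given stable completion $g$. Keep its coefficients below a large index $L$, and from there on use the rule that reverses the sign of $A_-$. The new series $\tilde g$ has signed partial sums $A_\pm\min\{k,L\}+\tilde A_\pm(k-L)^++o(k)$, uniformly in $L$. Hence, as $z\to1$ in a fixed sector of the unit disc,
\[
(1-z)\,\tilde g(\pm z)=A_\pm+(\tilde A_\pm-A_\pm)z^L+o(1),
\]
again uniformly in $L$. Take $x_0$ close to $1$, and then $L$ large. There is no zero in $[x_0,1)$, because $A_+$ and $\tilde A_+$ are both positive. In $(-1,-x_0]$, zeros can occur only where $|x|^L$ is bounded away from $0$ and $1$. By Hurwitz's theorem in the variable $L(1-|x|)$, there is exactly one such zero, and it is simple. The number of zeros in $[-x_0,x_0]$ is unchanged, since $g$ is stable and $\tilde g\to g$ locally uniformly in the disc.
\end{proof}

We take $j_0(c):=j_1+j_2$.

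\subsubsection{The cost of one block}

Say that the free part \emph{has drift $M$} on $[m,2m)$ if on this range $a=\mu+a'$, where $\mu\ge0$ is supported on the even indices, $\sum_i\mu_i=M$, and $\|a'\|_{m,2m}\le8\sqrt m$. For even $m$, put
\[
\kappa_m:=8+m^{-1/2}\|c\|_{m,2m}.
\]
By~\eqref{eq-abel}, drift $M$ implies that
\begin{equation}\label{eq-drift}
\kappa_m\sqrt m\,x^m+\sum_{m\le i<2m}y_ix^i\ge Mx^{2m}\qquad(-1\le x\le1).
\end{equation}

\begin{lemma}\label{lem-tilt}
There is a constant $C_0$ such that, for all large $m$ and all $1\le K\le m^{1/4}$, the free part has drift $K\sqrt m$ on $[m,2m)$ with probability at least $e^{-C_0K^2}$.
\end{lemma}

\begin{proof}
Choose a bounded function $\psi$ such that $\E\psi(a)=0$ and $\E a\psi(a)=1$ for a free coefficient $a$. The block has $m^*\asymp m$ free even indices. Put $\vartheta:=K\sqrt m/m^*=o(1)$, and multiply the law of each of these coefficients by the density $1+\vartheta\psi$. Each then has mean $\vartheta$, and the total variance of the block is at most $2m$. By Kolmogorov's inequality, the required event has probability at least $1/2$ under the new law. By Cauchy--Schwarz, its original probability is at least $\frac14(1+\vartheta^2\,\E\psi^2)^{-m^*}\ge e^{-C_0K^2}$.
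\end{proof}

For $m$ a power of $\Lambda$, let $E_m$ be the event that $\|y\|_{m,\Lambda m}\le\sqrt m\log\log m$ and
\begin{equation}\label{eq-block}
\kappa_m\sqrt m\,x^m+\sum_{m\le i<\Lambda m}y_ix^i\ge\kappa_{\Lambda m}\sqrt{\Lambda m}\,x^{\Lambda m}\qquad(-1\le x\le1).
\end{equation}
Given $c$, these events are independent, and the inequalities~\eqref{eq-block} telescope. Set
\[
Q_m:=\min\Big\{-\log\P(E_m\mid c),\ 2C_0\sum_{l=1}^{\log_2\Lambda}\kappa_{2^lm}^2\Big\}.
\]

\begin{lemma}\label{lem-cost}
Almost surely, $Q_m=-\log\P(E_m\mid c)$ for all large $m$. Moreover,
\[
\limsup_{m\to\infty}\E\Big(\frac{Q_m}{\log\Lambda}-\frac b2\Big)^+=o_\Lambda(1).
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem-tilt} with $K=\sqrt2\,\kappa_{2m'}$ on each dyadic piece $[m',2m')$ of the block. By~\eqref{eq-lil} and~\eqref{eq-drift}, the resulting events together imply $E_m$ when $m$ is large. This proves the first claim.

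The variables $Q_m/\log\Lambda$ are bounded by a constant times an average of the $\kappa_{m'}^2$. They are thus uniformly integrable, jointly in $m$ and $\Lambda$, and it suffices to prove the second claim in probability.

Let $m\to\infty$ in~\eqref{eq-donsker}, and let $\kappa'$ be the limit of $\kappa_{\Lambda m}$. Its law does not depend on $\Lambda$. Since $\kappa_m\ge8>2$, the lower limit of $\P(E_m\mid c)$ is at least the product over the two signs of
\begin{equation}\label{eq-limit}
\P\big(2e^{-s}+Y_\Lambda(s)+\sqrt tY'_\Lambda(s)\ge\kappa'\sqrt\Lambda\,e^{-\Lambda s}\text{ for all }s\ge0\;\big|\;B',\kappa'\big).
\end{equation}
We must show that~\eqref{eq-limit} is at least $\Lambda^{-b/4-o(1)}$ in probability as $\Lambda\to\infty$.

Fix $L\ge2$, and put $W:=[L/\Lambda,1/L]$ and
\[
h(s):=L^{-1/2}\int_1^Le^{-sv}\,dv+\Lambda^{-1/2}\int_1^\Lambda e^{-sv}\,dv.
\]
For the process $Y_\Lambda$, the function $h$ has Cameron--Martin norm at most $2$. It satisfies $\sqrt\Lambda e^{-\Lambda s}\le2h(s)$ everywhere. On $W$ we have $h(s)\gg\sqrt L+\Lambda^{-1/2}/s$, so~\eqref{eq-trunc} gives
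\begin{equation}\label{eq-onW}
|Y-Y_\Lambda|\le CL^{-1/2}\zeta h\quad\text{on }W,
\end{equation}
with $C$ absolute.

Off $W$, we claim that $|Y_\Lambda|\le e^{-s}+Kh$, where $K$ is bounded in probability as $\Lambda\to\infty$. For $s<L/\Lambda$, use $|Y_\Lambda|\le\sup_{[1,\Lambda]}|B-B(1)|$ and $h\gg_L\sqrt\Lambda$. For $s>1/L$, choose a finite $K_0$ with $|B(1+v)-B(1)|\le1+K_0v$ for all $v\ge0$. Then $e^s|Y_\Lambda(s)|\le1+K_0/s$, while $e^sh(s)\gg_L1/s$. The same argument applies to $\sqrt tY'_\Lambda$.

Consequently there is a $K'$, determined by $(B',\kappa')$ and bounded in probability, such that the event in~\eqref{eq-limit} holds whenever
\[
\text{(i) }\ Y_\Lambda+\sqrt tY'\ge K'h\ \text{ on }W,\qquad\text{and}\qquad\text{(ii) }\ Y_\Lambda\ge-e^{-s}+K'h\ \text{ off }W.
\]
By the claim and~\eqref{eq-shift}, event (ii) has conditional probability $\Lambda^{-o(1)}$.

For (i), we have $\zeta\le C'\sqrt{\log\Lambda}$ outside an event of probability $\Lambda^{-b}$, where $C'$ depends only on $b$. By~\eqref{eq-window} and~\eqref{eq-onW}, the event
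\[
Y_\Lambda+\sqrt tY'\ge-CC'\sqrt{L^{-1}\log\Lambda}\;h\quad\text{on }W
\]
has conditional probability at least $\Lambda^{-b/4-o(1)}$. By~\eqref{eq-shift}, event (i) then has conditional probability at least $\Lambda^{-b/4-O(L^{-1/2})-o(1)}$. Combine (i) and (ii) using~\eqref{eq-slepian}, and let $L\to\infty$.
\end{proof}

\subsubsection{Assembling the polynomial}

Let $j\ge j_0(c)$, and let $\nu\in\{0,1\}$ be the common parity of $j$ and $n$. By Lemma~\ref{lem-complete}, choose stable completions of the two ends with $j-j_2$ and $j_2$ zeros respectively.

At the first end, lower all indices by $\nu$. That is, we work with $x^{-\nu}f_n(x)$, whose top exponent is even, and we apply the preceding definitions to the relabeled sequence. Both completions now have signed partial sums that grow linearly to $+\infty$. An even index at either end corresponds to an even power of $x$.

By summation by parts, there are constants $A,C>0$ such that the truncation of either completion below an index $m$ is at least $A\sum_{0\le i<m}|x|^i-C$ for $\frac12\le|x|\le1$. By~\eqref{eq-lil}, we may therefore choose $x_0<1$ such that the zeros of both completions lie in $(-x_0,x_0)$ and, for every large power $m_0$ of $\Lambda$,
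\begin{equation}\label{eq-seed}
\sum_{i<m_0}y_ix^i>\kappa_{m_0}\sqrt{m_0}\,x^{m_0}\qquad(x_0\le|x|\le1).
\end{equation}
Let $m_1$ be a power of $\Lambda$ with $\log^2n\le m_1\le n/8$, and put $M_n:=\sqrt n(\log\log n)^2$. Impose the following conditions, which are independent given $c$.
\begin{enumerate}
\item[\textbf{L1}:] At each end, the free coefficients below $m_0$ lie in a small fixed neighborhood of their values in the completion, on which~\eqref{eq-seed} still holds.
\item[\textbf{L2}:] At each end, $E_m$ holds for every power $m$ of $\Lambda$ with $m_0\le m<m_1$.
\item[\textbf{L3}:] At each end, the free part has some drift $M\in[M_n,n]$ on $[m_1,2m_1)$.
\item[\textbf{L4}:] The signed partial sums of the remaining central coefficients are at most $\sqrt n\log\log n$ in absolute value.
\end{enumerate}

We claim that these conditions force $N_n=j$ for large $n$. First let $x_0\le|x|\le1$. By~\eqref{eq-seed}, \eqref{eq-block}, and~\eqref{eq-drift}, the terms of $x^{-\nu}f_n(x)$ with exponent below $2m_1$ sum to more than $M_nx^{2m_1}$. The vector $\mu$ from \textbf{L3} at the other end contributes a nonnegative amount. All remaining terms have signed partial sums $O(\sqrt n\log\log n)$, so by~\eqref{eq-abel} they contribute $o(M_n)x^{2m_1}$. Thus $f_n(x)\ne0$.

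Next consider the disc $|z|\le(1+x_0)/2$. The coefficients with $m_0\le i<m_1$ are at most $2\sqrt i\log\log i$ in absolute value, and all later ones are $O(n)$. So $f_n$ is as close as we like to the first completion on this disc, provided that $m_0$ is large, the neighborhood in \textbf{L1} is small, and $n$ is large. By stability, $f_n$ has exactly $j-j_2$ zeros in $[-x_0,x_0]$. The same two arguments show that $x^nf_n(1/x)$ has exactly $j_2$ zeros in $[-1,1]$. This proves the claim.

Condition \textbf{L1} has positive conditional probability, independent of $n$. Condition \textbf{L4} has conditional probability tending to $1$, by Kolmogorov's inequality and~\eqref{eq-lil}. For the other two conditions, we make two choices of $m_1$.

\smallskip
\noindent\emph{Choice 1: $m_1\asymp n$.} By Lemma~\ref{lem-tilt}, \textbf{L3} has probability $n^{-o(1)}$. By Lemma~\ref{lem-cost} and Markov's inequality, for large $n$ the sum of the $Q_m$ over both ends is at most $(b+o_\Lambda(1))\log n$, with probability $1-o_\Lambda(1)$. As $\Lambda$ is arbitrary, $P_{n,j}\ge n^{-b-o(1)}$ in probability on $\{j_0(c)\le j\}$.

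\smallskip
\noindent\emph{Choice 2: $m_1\asymp\log^2n$.} We use this when $p<b$, so that the second alternative in (M) holds. By~\eqref{eq-lil}, the sum of the $Q_m$ is almost surely $o(\log n)$. At each end, \textbf{L3} holds if one specified free coefficient of even index lies in $[M_n,n]$, while the other free coefficients of $[m_1,2m_1)$ have signed partial sums at most $8\sqrt{m_1}$ in absolute value. This has probability $n^{-p/2+o(1)}$. Hence $P_{n,j}\ge n^{-p-o(1)}$.

\smallskip
The two choices together give the lower bound.

\subsection{Upper bound}

Let $q\ge2$ be such that the free law has a finite $q$-th moment, and let $0<\theta<\min\{b,q\}/2$. It suffices to show that $\P(N_n\le k_n\mid c)\le n^{-2\theta+o(1)}$ in probability. Choose $\delta>0$ with $(1-2\delta)b/2>\theta$.

Let $J$ be maximal with $\Lambda^J\le n/2$. At each end, and for $0\le k<J$, \emph{block} $k$ is the range of indices $[\Lambda^k,\Lambda^{k+1})$, with the index $0$ added to block $0$. \emph{Window} $k$ is the pair of intervals
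\[
\big\{\pm e^{-s/\Lambda^k}:\Lambda^{\delta-1}\le s\le\Lambda^{-\delta}\big\}.
\]
On these disjoint windows we evaluate $f_n(x)$ at the first end, and $x^nf_n(1/x)$ at the second.

\subsubsection{The contribution of a block to its own window}

Let $\Phi_k$ be the sum of the terms in block $k$, and put $\lambda_k:=\Lambda^{(k+\delta)/2}$. Let $F_k$ be the event that, on each of the two intervals of window $k$, either $\Phi_k\ge-5\lambda_k$ throughout or $\Phi_k\le5\lambda_k$ throughout. Call block $k$ \emph{exceptional} if $\P(F_k\mid c)>\Lambda^{-\theta}$.

\begin{lemma}\label{lem-own}
We have $\limsup_{k\to\infty}\P(\text{block $k$ is exceptional})=o_\Lambda(1)$.
\end{lemma}

\begin{proof}
The conditions defining $F_k$ are closed, so we may pass to the limit~\eqref{eq-donsker}, in which the two intervals are independent. Let $W:=[\Lambda^{\delta-1},\Lambda^{-\delta}]$. By symmetry, it suffices to show that
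\[
\P\big(Y_\Lambda+\sqrt tY'_\Lambda\ge-5\Lambda^{\delta/2}\text{ on }W\;\big|\;B'\big)\le\Lambda^{-(1-2\delta)b/4+o(1)}
\]
in probability. For large $\Lambda$, \eqref{eq-trunc} gives $|Y-Y_\Lambda|\le2\zeta$ on $W$, and likewise for $Y'$. Recall that $\zeta$ is independent of $Y_\Lambda$. So with probability $1-o_\Lambda(1)$, the left side is at most
\[
2\,\P\big(Y+\sqrt tY'\ge-6\Lambda^{\delta/2}\text{ on }W\;\big|\;B'\big).
\]
The function $\Lambda^{-\delta/2}\int_0^{\Lambda^\delta}e^{-sv}\,dv$ has Cameron--Martin norm $1$ and is at least $\Lambda^{\delta/2}/e$ on $W$. The bound now follows from~\eqref{eq-shift} and~\eqref{eq-window}.
\end{proof}

\subsubsection{The contribution of a block to other windows}

Let $\xi_k$ be $\Lambda^{-(k+1)/2}$ times the norm $\|a\|$ over block $k$. By~\eqref{eq-abel}, the free part of block $k$ contributes at most $\Lambda^{l/2}\xi_kw_{l-k}$ in absolute value on window $l\ne k$, where for $d\ge1$
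\[
w_d:=\Lambda^{(1-d)/2},\qquad w_{-d}:=\Lambda^{(1+d)/2}\exp(-\Lambda^{d-1+\delta}).
\]
Say that it \emph{spoils} window $l$ if $\xi_kw_{l-k}>2^{-|l-k|}\Lambda^{\delta/2}$, and let $L_k$ be the number of windows it spoils. Define $L_k'$ in the same way from the fixed part.

Spoiling window $k+d$ requires $\xi_k>\frac12\Lambda^{\delta/2}(\sqrt\Lambda/2)^{d-1}$. Spoiling window $k-d$ requires $\xi_k>\Lambda^{Cd}$, for any prescribed $C$, once $\Lambda$ is large. Therefore $L_k=0$ unless $\xi_k>\frac12\Lambda^{\delta/2}$, and in that case
\[
L_k\le1+(2+o_\Lambda(1))\log_\Lambda\xi_k.
\]
Since $2\theta<q$, we get $\Lambda^{\theta L_k}\le\Lambda^\theta\xi_k^q$ on $\{L_k>0\}$ when $\Lambda$ is large.

As $k\to\infty$, the variables $\xi_k$ converge in law to a limit with a Gaussian tail, uniformly in $\Lambda$. Together with the uniform integrability noted in \S\ref{sec-setup}, this shows that for large $\Lambda$ and then all large $k$,
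\begin{equation}\label{eq-spoil}
\E\big(\Lambda^{\theta L_k};L_k>0\big)\le\Lambda^{-\theta}.
\end{equation}
For the fixed part, the same bound on the number of spoiled windows and the boundedness of second moments give $\limsup_k\E L'_k=o_\Lambda(1)$.

\subsubsection{Conclusion}

Fix a large constant $C$. We may assume that the absolute values of the coefficients sum to at most $n^C$. Indeed, by Markov's inequality, with probability tending to $1$ the conditional probability of failure is at most $n^{3-C}$. The terms with exponent at least $\Lambda^J$ then contribute $o(1)$ on every window $k\le J-\sqrt J$.

If such a window is not spoiled, all terms outside block $k$ contribute at most $5\lambda_k$ on it. If in addition $F_k$ fails, the polynomial changes sign in that window. Summing over the blocks at both ends, we obtain
\[
\sum_k\mathbf 1_{F_k^c}\le N_n+\sum_k(L_k+L_k')+O(\sqrt J).
\]
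Given $c$, the $L_k'$ are constants and the pairs $(L_k,\mathbf 1_{F_k^c})$ are independent. The exponential form of Markov's inequality gives
\[
\P(N_n\le k_n\mid c)\le n^{3-C}+\Lambda^{\theta\left(k_n+\sum_kL'_k+O(\sqrt J)\right)}\prod_k\E\Big(\Lambda^{\theta(L_k-\mathbf 1_{F_k^c})}\,\Big|\,c\Big).
\]
By~\eqref{eq-spoil}, all but boundedly many of the $2J$ factors are at most $\P(F_k\mid c)+2\Lambda^{-\theta}$, and the others are bounded. This quantity is at most $3$ for an exceptional block, and at most $3\Lambda^{-\theta}$ for any other.

By Lemma~\ref{lem-own} and Markov's inequality, for large $n$ both $\sum_kL_k'$ and the number of exceptional blocks are at most $o_\Lambda(1)J$, with probability $1-o_\Lambda(1)$. Since $k_n=o(J)$, on this event
\[
\P(N_n\le k_n\mid c)\le n^{3-C}+n^{-2\theta+o_\Lambda(1)}.
\]
Letting $\Lambda\to\infty$ proves the upper bound, and with it Theorem~\ref{thm-gen}.

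\section{Proof of Theorem~\ref{thm-nice} --- the niceness condition}\label{sec-nice}

For part (a), the completion given by Rule I is positive near $0$ and tends to $+\infty$ at $\pm1$. Raising one free coefficient of even index far enough makes it positive on $(-1,1)$.

For part (b), let $\alpha'$ and $\alpha$ now be the least and greatest points of the support, and put $D:=\alpha-\alpha'$. We consider only data satisfying~\eqref{eq-lil}. Call an end \emph{feasible} if its free coefficients can be given values in the support so that the resulting series $g$ satisfies $g(0)>0$ and $g\ge0$ on $(-1,1)$. We may always take the free coefficients of even index to be $\alpha$.

Suppose that $P_{n,0}>0$ for infinitely many $n$. After replacing $f_n$ by $-f_n$ if necessary, compactness of the support shows that both ends are feasible. By Theorem~\ref{thm-gen}(b), it remains to prove that almost surely a feasible end has a positive completion.

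\begin{lemma}\label{lem-raise}
Take a feasible end, and raise finitely many of its fixed coefficients of even index by a total of more than $D+1$. The resulting end has a completion that is positive on $(-1,1)$.
\end{lemma}

\begin{proof}
After the change, $g>0$ on $(-1,1)$ and $\liminf_{|x|\to1}g(x)>D+1$. Write $g=g_0+g_1$, where $g_1$ consists of the free terms of odd index. Both signed partial sums of $g_0$ are $Ak+o(k)$ for some $A>0$. Hence $\frac d{dx}g_0(\pm x)\sim A/(1-x)^2$ as $x\to1$, and these derivatives are bounded below on $[0,1)$. For $0<\lambda<1$, it follows that
\[
g_0(x)+g_1(\lambda x)\ge g(\lambda x)-C(1-\lambda)\qquad(-1<x<1).
\]

We now round the coefficients $\lambda^iy_i$ of $g_1(\lambda x)$, in increasing order of $i$, to values in the support. Use $y_i$ itself if this keeps the accumulated rounding error in $[-D,D]$. Otherwise use $\alpha$ if the error so far is nonpositive, and $\alpha'$ if it is positive. The accumulated error then always stays in $[-D,D]$, and at each fixed index it tends to $0$ as $\lambda\to1$. By~\eqref{eq-abel}, rounding changes the series by at most $D$ on $(-1,1)$, and the change tends to $0$ locally uniformly as $\lambda\to1$.

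For $\lambda$ close to $1$, the rounded series is therefore positive on $(-1,1)$. Its signed partial sums are $Ak+o(k)$, so it is a completion.
\end{proof}

Let $\mathcal B$ be the set of data at one end that are feasible but have no positive completion. It is a difference of analytic sets, so it is measurable for the completed law. Choose $\eta>0$ such that one independent sample of a fixed value exceeds another by at least $\eta$ with some probability $\gamma>0$. Then choose an integer $d>(D+1)/\eta$.

Since $\tau>0$, the set $T$ contains infinitely many even indices. Form $c'$ from $c$ by independently resampling $d$ such coordinates, all beyond the index $k$. Approximating $\mathcal B$ by events that depend on finitely many coordinates, we find that as $k\to\infty$,
\[
\P\big(c,c'\in\mathcal B,\text{ and all $d$ coordinates rise by at least }\eta\big)\longrightarrow\gamma^d\,\P(\mathcal B).
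\]
By Lemma~\ref{lem-raise}, the left side is zero. Hence $\P(\mathcal B)=0$, which proves Theorem~\ref{thm-nice}.

\begin{thebibliography}{ALMT14}

\bibitem[ALMT14]{ALMT} D.~Amelunxen, M.~Lotz, M.~B. McCoy, and J.~A. Tropp. Living on the edge: phase transitions in convex programs with random data. \emph{Inf. Inference}, 3(3):224--294, 2014.

\bibitem[Asm03]{As} S.~Asmussen. \emph{Applied Probability and Queues}. Second edition, Springer, 2003.

\bibitem[DM15]{DM} A.~Dembo and S.~Mukherjee. No zero-crossings for random polynomials and the heat equation. \emph{Ann. Probab.}, 43(1):85--118, 2015.

\bibitem[DNO26]{DNO} Y.~Q. Do, N.~D.~V. Nguyen, and S.~O'Rourke. Real roots of non-centered random polynomials. arXiv:2605.26402, 2026.

\bibitem[DPSZ02]{DPSZ} A.~Dembo, B.~Poonen, Q.-M. Shao, and O.~Zeitouni. Random polynomials having few or no real zeros. \emph{J. Amer. Math. Soc.}, 15(4):857--892, 2002.

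\bibitem[Fel71]{Fe} W.~Feller. \emph{An Introduction to Probability Theory and Its Applications, Vol.~II}. Second edition, Wiley, 1971.

\bibitem[FTZ22]{FTZ} W.~FitzGerald, R.~Tribe, and O.~Zaboronski. Asymptotic expansions for a class of Fredholm Pfaffians and interacting particle systems. \emph{Ann. Probab.}, 50(6):2409--2474, 2022.

\bibitem[GM24]{GM} P.~Ghosal and S.~Mukherjee. Universality of persistence of random polynomials. arXiv:2410.20714, 2024.

\bibitem[KS24]{KS} M.~C. King and A.~A. Swaminathan. Universality theorems for zeros of random real polynomials with fixed coefficients. arXiv:2409.02717, 2024.

\bibitem[MM15]{MM} B.~Mallein and P.~Mi{\l}o\'s. Brownian motion and random walk above quenched random wall. arXiv:1507.08578, 2015.

\bibitem[MS13]{MS} S.~Matsumoto and T.~Shirai. Correlation functions for zeros of a Gaussian power series and Pfaffians. \emph{Electron. J. Probab.}, 18, 2013. arXiv:1212.6108.

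\bibitem[PS99]{PSt} B.~Poonen and M.~Stoll. The Cassels--Tate pairing on polarized abelian varieties. \emph{Ann. of Math.}, 150:1109--1149, 1999.

\bibitem[PS18]{PSc} M.~Poplavskyi and G.~Schehr. Exact persistence exponent for the 2D-diffusion equation and related Kac polynomials. \emph{Phys. Rev. Lett.}, 121:150601, 2018.

\bibitem[Ste90]{St} J.~R. Stembridge. Nonintersecting paths, Pfaffians, and plane partitions. \emph{Adv. Math.}, 83(1):96--131, 1990.

\end{thebibliography}

\end{document}
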